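# Limit Laws for Interval Temporal Logics over Finite Linear Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Label the intervals of an $n$-point linear order with proposition letters by independent fair coin tosses. Does the probability that a formula of Halpern and Shoham's logic HS holds at some interval converge as $n$ grows? We answer this question for every fragment of HS, under the strict semantics. There are exactly six maximal fragments in which the probability always converges, and one of them has ten of the twelve modalities. Every fragment not contained in one of the six has, for each $\varepsilon>0$, a formula whose probability is infinitely often below $\varepsilon$ and infinitely often above $1-\varepsilon$. This border crosses the decidability border: convergence fails for some NP-complete fragments and holds for some undecidable ones. We also show that exactly three maximal fragments obey a zero-one law.

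## 1 Introduction

In an interval temporal logic, a formula is evaluated at a pair of time points. The standard example is the logic HS of Halpern and Shoham [11], which has a modality for each of Allen's twelve relations between distinct intervals [1] (see Table 1).

| Modality | Leads from $[x,y]$ to $[u,v]$ when | Inverse | Leads from $[x,y]$ to $[u,v]$ when |
|---|---|---|---|
| $\langle A\rangle$ | $u=y$ | $\langle\bar A\rangle$ | $v=x$ |
| $\langle L\rangle$ | $u>y$ | $\langle\bar L\rangle$ | $v<x$ |
| $\langle B\rangle$ | $u=x,\ v<y$ | $\langle\bar B\rangle$ | $u=x,\ v>y$ |
| $\langle E\rangle$ | $u>x,\ v=y$ | $\langle\bar E\rangle$ | $u<x,\ v=y$ |
| $\langle D\rangle$ | $u>x,\ v<y$ | $\langle\bar D\rangle$ | $u<x,\ v>y$ |
| $\langle O\rangle$ | $x<u<y<v$ | $\langle\bar O\rangle$ | $u<x<v<y$ |

*Table 1: The modalities of HS.*

Bresolin, Della Monica, Montanari, Sala and Sciavicco [3] classified the satisfiability problems of the fragments of HS over strongly discrete linear orders, namely the finite orders, $\mathbb N$, its reverse $\mathbb N^*$, and $\mathbb Z$. At one end of their classification is $\mathsf{B\bar BL\bar L}$, which is NP-complete because its satisfiable formulas have small periodic models. At the other end are fragments such as $\mathsf{AE}$ and $\mathsf{A\bar E}$, which are undecidable because they describe runs of faulty counter automata.

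Both kinds of result rest on carefully built models. Here we ask what the same fragments say about *typical* models. Let $\mu_n(\varphi)$ be the proportion of the $n$-point models in which $\varphi$ is satisfied. For which fragments does $\mu_n(\varphi)$ always have a limit?

We know of no earlier work on this question. The closest results are the following.

- *(i)* First-order logic on unordered relational structures obeys a zero-one law [7, 9]. So does validity in finite Kripke models for several modal logics [10, 13]. In those results the accessibility relation is itself random.
- *(ii)* First-order logic with a linear order and random unary predicates obeys a convergence law (Ehrenfeucht; see [12]). This covers point-based linear temporal logic.
- *(iii)* With a linear order and a random binary relation, first-order logic has no convergence law, by a theorem of Compton, Henson and Shelah [4] (see also [5]).

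A random interval model is a structure of the third kind, but HS is only a small part of its first-order logic. Thus neither the positive results nor the negative one apply to it.

We prove the following.

- *(i)* Convergence fails for HS. It fails already for $\mathsf{\bar B\bar L}$, a part of the NP-complete logic above (Section 3).
- *(ii)* Convergence holds as soon as $\langle\bar B\rangle$ and $\langle\bar E\rangle$ are removed, although the remaining logic is undecidable. The limit is the probability of satisfaction in a random model over the ordered sum $\mathbb N+\mathbb N^*$ (Section 4).
- *(iii)* There are exactly five other maximal fragments with a convergence law (Sections 4 and 5).
- *(iv)* The maximal fragments with a zero-one law are $\mathsf{BDE}$, $\mathsf{\bar B}$ and $\mathsf{\bar E}$ (Section 6).

In particular, $\mathsf{AE}$ and $\mathsf{A\bar E}$, which behave alike throughout [3], fall on opposite sides of the border.

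## 2 HS over Random Finite Models

An *interval* of a linear order is a pair $[x,y]$ with $x<y$ (the strict semantics, as in [3]). A *model* assigns a *label* $\lambda(x,y)\in\Sigma=2^{\mathcal{AP}}$ to each interval, where $\mathcal{AP}$ is a finite set containing the proposition letters under discussion. We put $\lambda(y,x)=\lambda(x,y)$.

Formulas are built from letters by Boolean connectives and the modalities of Table 1. A letter holds at an interval if it belongs to its label. The formula $\langle X\rangle\psi$ holds at $[x,y]$ if $\langle X\rangle$ leads from $[x,y]$ to an interval where $\psi$ holds; such an interval is a *witness*. We write $[X]$ for $\neg\langle X\rangle\neg$. Over every linear order,

$$\langle L\rangle\equiv\langle A\rangle\langle A\rangle,\quad \langle\bar L\rangle\equiv\langle\bar A\rangle\langle\bar A\rangle,\quad \langle D\rangle\equiv\langle B\rangle\langle E\rangle,\quad \langle\bar D\rangle\equiv\langle\bar B\rangle\langle\bar E\rangle. \tag{1}$$

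A *fragment* is a nonempty set of modalities, identified with the formulas that use only those modalities. Reversing time exchanges $A$ with $\bar A$, $L$ with $\bar L$, $O$ with $\bar O$, $B$ with $E$, and $\bar B$ with $\bar E$. It turns a fragment $\mathcal F$ into its *mirror image* $\mathcal F^*$.

**Definition 1.** Let $M_n$ be the model on $n$ points whose labels are independent and uniform in $\Sigma$. Let $\mu_n(\varphi)$ be the probability that $\varphi$ holds at some interval of $M_n$. A fragment obeys the *convergence law* if $\lim_n\mu_n(\varphi)$ exists for all its formulas. It obeys the *zero-one law* if, moreover, the limit is always $0$ or $1$.

The probability that $\varphi$ is valid in $M_n$ is $1-\mu_n(\neg\varphi)$, so validity would give the same notions. Both laws are invariant under mirror images. Put

$$\mathcal F_1=\mathsf{A\bar ABD\bar DEL\bar LO\bar O},\qquad \mathcal F_2=\mathsf{AB\bar B\bar DLO},\qquad \mathcal F_3=\mathsf{AB\bar BDELO},\qquad \mathcal F_4=\mathsf{\bar B\bar D\bar E}.$$

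Sections 3 to 5 prove the following theorem.

**Theorem 1.** *A fragment obeys the convergence law if and only if it is contained in one of $\mathcal F_1,\mathcal F_2,\mathcal F_2^*,\mathcal F_3,\mathcal F_3^*,\mathcal F_4$. Every other fragment has, for each $\varepsilon>0$, a formula $\varphi$ with $\liminf_n\mu_n(\varphi)<\varepsilon$ and $\limsup_n\mu_n(\varphi)>1-\varepsilon$.*

## 3 Non-Convergence

We first reduce the negative part of Theorem 1 to four fragments.

**Lemma 1.** *If $\mathcal F$ is contained in none of the six fragments of Theorem 1, then $\mathcal F$ or $\mathcal F^*$ defines all the modalities of one of $\mathsf{\bar B\bar L}$, $\mathsf{\bar B\bar O}$, $\mathsf{\bar BD\bar D}$, $\mathsf{\bar B\bar DE}$.*

*Proof.* Since $\mathcal F\not\subseteq\mathcal F_1$, we may assume by symmetry that it contains $\bar B$. If it contains $\bar A$, $\bar L$ or $\bar O$, we are done by (1). Otherwise, since $\mathcal F\not\subseteq\mathcal F_3$, it contains $\bar D$ or $\bar E$, and so it defines $\bar D$. If it contains $D$ or $E$, we are done.

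In the remaining case, $\mathcal F$ contains $\bar E$ because $\mathcal F\not\subseteq\mathcal F_2$. It contains one of $A,L,O,B$ because $\mathcal F\not\subseteq\mathcal F_4$. Then $\mathcal F^*$ defines $\mathsf{\bar B\bar L}$, $\mathsf{\bar B\bar O}$ or $\mathsf{\bar B\bar DE}$. ∎

It is a classical fact that the distribution of the maximum of $n$ geometric random variables oscillates with $\log n$, and so does the probability of a tie [2, 6]. We show that each of the four fragments can compare such maxima.

**Lemma 2.** *For each $\varepsilon>0$, each of the four fragments of Lemma 1 has a formula $\varphi$ with $\liminf_n\mu_n(\varphi)<\varepsilon$ and $\limsup_n\mu_n(\varphi)>1-\varepsilon$.*

*Proof.* Number the points $1,\dots,n$. Let $\rho_1,\dots,\rho_m$ be conjunctions of pairwise disjoint sets of $2k$ letters. Each holds at a given interval with probability $\theta=4^{-k}$. Put
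$$\alpha_i=\rho_i\wedge[\bar B]\rho_i .$$
Let $h_i(x)$ be the number of $y$ such that $\alpha_i$ holds at $[x,y]$. This is the length of the final run of $\rho_i$ in the sequence $[x,x+1],\dots,[x,n]$. The variables $H_i=\max_x h_i(x)$ are independent, and
$$\Pr(H_i<j)=(1-\theta^j)^{n-j}\qquad(1\le j\le n).$$

Let $U_n$ be the event that $H_1,\dots,H_m$ are not all equal. Along $n=\theta^{-j}$ we have $\Pr(H_i<j)\to e^{-1}$. Hence
$$\limsup_n\Pr(U_n)\ge 1-e^{-m}-(1-e^{-1})^m .$$
Along $n=2^k\theta^{-j}$ we have $\Pr(H_i<j)\to\exp(-2^k)$ and $\Pr(H_i>j)\to1-\exp(-2^{-k})$. Hence
$$\liminf_n\Pr(U_n)\le m\bigl(\exp(-2^k)+2^{-k}\bigr).$$
Choose $m$, and then $k$, so that the first bound exceeds $1-\varepsilon$ and the second is below $\varepsilon$. It remains to express $U_n$ up to an event of vanishing probability.

Fix $j\ge3$. The probability that $H_i<j$ tends to $0$. The probability that $h_i(1)\ge j$, or that $h_i(x)=n-x\ge j$ for some $x$, is at most $\theta^j+\sum_{l\ge j}\theta^l$. Since $j$ is arbitrary, the following hold for all $i$ with probability tending to $1$:

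- the least right endpoint of an $\alpha_i$-interval is $v_i=n+1-H_i\le n-2$;
- there is $u_i$ with $2\le u_i\le v_i-2$ such that $\alpha_i$ holds at $[u_i,y]$ for all $y\ge v_i$.

Assume this, and let $\varphi=\gamma\wedge\bigvee_{i,i'}(\beta_i\wedge\neg\beta_{i'})$, where $\gamma$ and $\beta_i$ are as follows.

| Fragment | $\gamma$ | $\gamma$ holds at $[x,y]$ iff | $\beta_i$ | There, $\beta_i$ holds iff |
|---|---|---|---|---|
| $\mathsf{\bar B\bar L}$ | $\top$ | always | $\langle\bar L\rangle\alpha_i$ | $v_i<x$ |
| $\mathsf{\bar B\bar O}$ | $[\bar O]\bot\wedge\langle\bar B\rangle\langle\bar O\rangle\top$ | $x>1,\ y=x+1<n$ | $[\bar B]\langle\bar O\rangle\alpha_i$ | $v_i\le y$ |
| $\mathsf{\bar BD\bar D}$ | $[\bar D]\bot\wedge\langle\bar B\rangle\top$ | $x=1,\ y<n$ | $\langle D\rangle\alpha_i$ | $v_i<y$ |
| $\mathsf{\bar B\bar DE}$ | $[\bar D]\bot\wedge\langle\bar B\rangle\top$ | $x=1,\ y<n$ | $\langle E\rangle\alpha_i$ | $v_i\le y$ |

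For the second row, note that $\beta_i$ holds at $[x,x+1]$ iff $\langle\bar O\rangle\alpha_i$ holds at $[x,x+2]$, that is, iff $\alpha_i$ holds at $[u,x+1]$ for some $u<x$.

Since $4\le v_i\le n-2$, in every row $\varphi$ is satisfied iff the $v_i$ are not all equal. Thus $\mu_n(\varphi)-\Pr(U_n)\to0$. ∎

## 4 Convergence by Locality

This section treats $\mathcal F_1$, $\mathcal F_2$ and $\mathcal F_2^*$. The formulas of Section 3 single out points at distance about $\log n$ from an end of the model. We show that these three fragments cannot do so: a definable property of points either recurs throughout the model or occurs only boundedly near its ends.

We first place all the $M_n$ on one probability space. Let $M_\infty$ be the model over $\mathbb N+\mathbb N^*$ with independent uniform labels. From now on, $M_n$ is its restriction to the first $\lceil n/2\rceil$ and the last $\lfloor n/2\rfloor$ points. Nothing below depends on which side supplies the extra point when $n$ is odd, so the mirror images of our lemmas also hold.

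**Theorem 2.** *Let $\varphi$ belong to $\mathcal F_1$, $\mathcal F_2$ or $\mathcal F_2^*$. Almost surely, for all large $n$, $\varphi$ is satisfied in $M_n$ iff it is satisfied in $M_\infty$. Hence $\mu_n(\varphi)$ tends to the probability that $\varphi$ is satisfied in $M_\infty$.*

No infinite strongly discrete order could replace $\mathbb N+\mathbb N^*$ here. The formula $\langle A\rangle\top\wedge[A]p\wedge\langle\bar A\rangle\top\wedge[\bar A]p$ has $\mu_n\ge1/4$ for $n\ge4$, but it is satisfied with probability $0$ over each of $\mathbb N$, $\mathbb N^*$ and $\mathbb Z$.

We need some notation. The $i$-th point from the left and the $i$-th point from the right of $M_\infty$ have *rank* $i$, and $|x|$ denotes the rank of $x$. Within $M_n$, we write $d(x,y)$ for the distance between two points and $e(x)$ for the number of points after $x$. A *block* is a set of consecutive points of $M_n$.

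A function $\nu$ is *negligible* if it is non-increasing and $\nu(r)=O(r^{-k})$ for every $k$. Let $G$ be an event, and consider a statement about $M_n$ whose parameters are $n$, some points or blocks, and a number $r$. It holds **$r$-surely** on $G$ if there is one negligible $\nu$ such that, for all values of the parameters,
$$\Pr(G\text{ occurs and the statement fails})\le\nu(r).$$
Bounded values of $r$ can be ignored, and $r$ can be changed by a constant factor. By the union bound, polynomially many (in $r$) instances of such a statement hold simultaneously $r$-surely. The same is true of a collection with boundedly many instances at each scale $j\ge r$, because $\sum_{j\ge r}\nu(j)$ is negligible.

A property holds **piecewise** on $G$ if, up to a null set, $G$ is a countable union of events on each of which it holds. All constants and functions may depend on the piece. Our properties pass to sub-events, so a piece can be split again at any time. In this way an almost surely finite random bound becomes a constant. We omit $G$ when it is the current piece.

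Let $\bar x$ be a point or an interval. Its *window* $W_r(\bar x)$ consists of the first $r$ points of $M_n$, the last $r$ points, and the points within distance $r$ of the point or of the two endpoints. We take it up to isomorphism, with its order, its labels, the successor relation inherited from $M_n$, and $\bar x$ marked.

A *statistic* is a family of random variables $F_n(\bar x)$, indexed by the points or by the intervals of the $M_n$, with values in a fixed finite set. A *predicate* is a Boolean statistic; every formula defines one. We usually omit $n$. The next notion is a probabilistic analogue of locality in the sense of Gaifman [8].

**Definition 2.** A statistic $F$ is *local* on $G$ if there are functions $f_r$, independent of $n$, such that $F(\bar x)=f_r(W_r(\bar x))$ holds $r$-surely on $G$.

Local statistics compose. Suppose that $F(\bar x)$ is $r$-surely given by a rule that reads $W_r(\bar x)$ and the values of finitely many local statistics inside this window. These $O(r^2)$ values are $r$-surely determined by $W_{2r}(\bar x)$, so $F$ is local. We use this without further mention.

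**Lemma 3.** *Let $F$ be local on $G$. Almost surely on $G$, for all large $n$, we have $F_n(\bar x)=F_{n+1}(\bar x)$ for all $\bar x$ made of points of rank at most $n/8$. In particular, $F_n(\bar x)$ is eventually constant for each fixed $\bar x$.*

*Proof.* For large $n$, the windows of radius $\lfloor n/4\rfloor$ of such an $\bar x$ in $M_n$ and in $M_{n+1}$ coincide. So a disagreement on $G$ at stage $n$ has probability $O(n^2\nu(\lfloor n/4\rfloor))$. Apply the Borel–Cantelli lemma. ∎

Call a point predicate $Q$ *frequent* on $G$ if every block of $\ell$ points $\ell$-surely contains a point satisfying $Q$. Call it *rare* on $G$ if there is a constant $K$ such that, almost surely on $G$, no point of rank above $K$ satisfies $Q$ in any $M_n$.

**Lemma 4.** *A local point predicate $Q$ is piecewise rare or frequent. In the frequent case, we may also assume that there is a constant $h$ with the following property. For every $\sigma\in\Sigma$, block $J$ of $\ell$ points, and $x\notin J$ with $|x|>h$, $\ell$-surely some $z\in J$ satisfies $Q$ and has $\lambda(x,z)=\sigma$.*

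*Proof.* Let $f_r$ and $\nu$ witness locality on $G$, and write $f_r(z)$ for $f_r(W_r(z))$. Let $\mathcal A_s$ be the $\sigma$-algebra generated by the labels between points of rank at most $s$. Call $z$ *$s$-inner* if $|z|>2s+1$.

If $z$ is $s$-inner and $r\le s$, the shape of $W_r(z)$ depends only on $r$. Its labels, other than those generating $\mathcal A_r$, are independent of $\mathcal A_s$. Hence the random variables
$$\pi_r=\Pr\bigl(f_r(z)=1\mid\mathcal A_s\bigr)\quad(s\ge r),\qquad \delta_r=\Pr\bigl(f_r(z)\ne f_{r+1}(z)\mid\mathcal A_s\bigr)\quad(s>r)$$
do not depend on $n$, on $s$, or on the $s$-inner point $z$. Clearly $|\pi_r-\pi_{r+1}|\le\delta_r$.

For $G'\in\mathcal A_s$ with $s>r$, we have
$$\mathbb E[1_{G'}\delta_r]=\Pr\bigl(G'\text{ and }f_r(z)\ne f_{r+1}(z)\bigr)\le2\nu(r)+\Pr(G'\setminus G).$$
Such events approximate $G$ arbitrarily well, so $\mathbb E[1_G\delta_r]\le2\nu(r)$.

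Put $\Delta_r=\sum_{j\ge r}\delta_j$. Then $\mathbb E[1_G\sum_r r^3\Delta_r]<\infty$. So, almost surely on $G$, the sequence $r^3\Delta_r$ is bounded and $\pi_r$ has a limit $\pi$, with $|\pi_r-\pi|\le\Delta_r$. According to whether $\pi=0$ or $\pi>0$, we can cover $G$ by countably many pieces of two kinds.

*First kind: for some integer $C$, $\pi_r\le Cr^{-3}$ for all $r$.* A point $z$ of rank $k\ge4$ is $r$-inner for $r=\lfloor k/3\rfloor$. Since $\pi_r$ is $\mathcal A_r$-measurable, the probability that the piece occurs and $Q_n(z)$ holds is at most $\nu(r)+Cr^{-3}$. There are at most $16k$ pairs $(n,z)$ with $|z|=k$ and $n\le8k$. By Borel–Cantelli, only finitely many pairs with $n\le8|z|$ satisfy $Q_n(z)$.

By Lemma 3, once $|z|$ is large we have $Q_n(z)=Q_{8|z|}(z)$ for all $n\ge8|z|$. So the ranks at which $Q$ ever holds are almost surely bounded. Splitting according to the bound makes $Q$ rare.

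*Second kind: for some integer $h$, $\pi_h/|\Sigma|-\Delta_h\ge1/h$.* Let $\ell$ be large and $r=\lfloor\sqrt\ell\rfloor$. Cut from $J$ as many disjoint blocks of $2r+1$ points as possible, and discard the first and the last. The centres $z_1,\dots,z_t$ of the others are $r$-inner, and $t\ge r/3$. Let $T_i$ be the event that $f_r(z_i)=1$ and $\lambda(x,z_i)=\sigma$.

Given $\mathcal A_r$, the events $T_i$ depend on disjoint sets of labels, so they are conditionally independent. The point $x$ is not in $W_h(z_i)$, and therefore
$$\Pr(T_i\mid\mathcal A_r)\ \ge\ \pi_h/|\Sigma|-\sum_{h\le j<r}\delta_j .$$
The right-hand side is $\mathcal A_r$-measurable, and it is at least $1/h$ on the piece. So the probability that the piece occurs and no $z_i$ is as required is at most $(1-1/h)^t+t\nu(r)$. This has a negligible bound in $\ell$. The same argument without $x$ and $\sigma$ shows that $Q$ is frequent. ∎

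**Lemma 5.** *Let $c$ be a local point statistic. Piecewise, there is a constant $K$ such that, for every block $J$ of $\ell$ points and every $x\notin J$, the following holds $\ell$-surely: for each $v\ne x$ with $|v|>K$, some $z\in J$ has $c(z)=c(v)$ and $\lambda(x,z)=\lambda(x,v)$.*

*Proof.* Apply Lemma 4 to the finitely many predicates "$c(z)=\gamma$". This gives the claim for all $x$ of rank above some constant $h$. For the remaining $x$, apply Lemma 4 to the finitely many local predicates "$c(z)=\gamma$, and the interval joining $z$ to the $i$-th point from the left (or right) has label $\sigma$", for $i\le h$. Take $K$ to bound the ranks for all the rare predicates. ∎

We can now state the induction hypothesis. It says that a long interval matters only through its label and finitely much information about each endpoint.

**Definition 3.** An interval predicate $R$ is *tame* on $G$ if it is local and there are a local point statistic $c$ and a function $g$ such that
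$$R(x,y)=g\bigl(c(x),\lambda(x,y),c(y)\bigr) \tag{2}$$
holds $d(x,y)$-surely. It is *weakly tame* if the same is true with $\min(d(x,y),e(y))$ in place of $d(x,y)$.

Letters are tame, tame predicates are weakly tame, and both classes are closed under Boolean operations. Any Boolean combination of local predicates of $x$ and local predicates of $y$ has the form (2).

Modalities apply to predicates as they do to formulas. We say that $\langle X\rangle R$ has *near witnesses* if, $r$-surely, whenever it holds at $[x,y]$ it has a witness with both endpoints in $W_r(x,y)$. If $R$ is local, this makes $\langle X\rangle R$ local.

**Lemma 6.** *Let $R$ be weakly tame. Then, piecewise, $\langle A\rangle R$ is tame, $\langle B\rangle R$ and $\langle\bar B\rangle R$ are weakly tame, and all three have near witnesses. If $R$ is tame, then $\langle B\rangle R$ is piecewise tame.*

*Proof.* Take $c$ from (2) and $K$ from Lemma 5, and let $r\ge K$. Call $v>u$ *central* for $u$ if $d(u,v)>r$ and $e(v)\ge r$. Central points have rank above $K$. For a given $u$, equation (2) holds $r$-surely at all $[u,v]$ with $v$ central. So Lemma 5 gives:

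> **(a)** Let $J$ be a block of $r$ points central for $u$. Then, $r$-surely, if $R(u,v)$ holds for some central $v$, it holds for some $v\in J$.

Each of the three predicates asks whether $R(u,v)$ holds for some $v$ in a block $I$. Here $u\in\{x,y\}$, and $I$ consists of the points between $x$ and $y$ or of those after $y$. If $I$ has at most $3r$ points, it lies in $W_{3r}(x,y)$. Otherwise apply (a) to the block $J$ formed by points number $r+1,\dots,2r$ of $I$. Both $J$ and the non-central points of $I$ lie in $W_{3r}(x,y)$. This gives near witnesses.

For $\langle A\rangle R$ this argument does not involve $x$. So $\langle A\rangle R$ is a local predicate of $y$, and it is tame.

Next, apply (a) to the blocks $\{v>u:r<d(u,v)\le2r\}$ and $\{v:r\le e(v)<2r\}$.

> **(b)** If $e(u)\ge4r$, the following hold $r$-surely. If $R(u,v)$ for some $v$ with $e(v)\ge2r$, then $R(u,v')$ for some $v'$ with $d(u,v')\le2r$. If $R(u,v)$ for some $v$ with $d(u,v)>2r$, then $R(u,v')$ for some $v'$ with $e(v')<2r$.

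Let $\mathrm{low}(u)$ say that $R(u,v)$ for some $v$ with $d(u,v)\le e(u)/2$. Let $\mathrm{high}(u)$ say that $R(u,v)$ for some $v$ with $d(u,v)>e(u)/2$.

If $e(u)<4r$, all these $v$ lie in $W_{4r}(u)$. Otherwise (b) shows that, $r$-surely, $\mathrm{low}(u)$ holds iff $R(u,v)$ for some $v$ with $d(u,v)\le2r$. Likewise, $\mathrm{high}(u)$ holds iff $R(u,v)$ for some $v$ with $e(v)<2r$. So both predicates are local. If $d(x,y)>2r$ and $e(y)\ge2r$, then (b) also gives, $r$-surely,
$$\langle B\rangle R(x,y)=\mathrm{low}(x),\qquad\langle\bar B\rangle R(x,y)=\mathrm{high}(x).$$
This proves weak tameness.

Finally, let $R$ be tame. The proof of (a) now works with "central" meaning $d(u,v)>r$ and $e(v)\ge K$. Let $Q(u)$ say that $R(u,v)$ for some $v$ with $e(v)\ge K$. If such a $v$ has $d(u,v)>2r$, the points at distance $r+1,\dots,2r$ after $u$ are central. Hence, $r$-surely, $v$ can be chosen within distance $2r$ of $u$, and $Q$ is local.

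Let $t_i$ be the point with $e(t_i)=i$. For $d(x,y)>2r$ we obtain, $r$-surely,
$$\langle B\rangle R(x,y)\iff Q(x)\vee\bigvee_{i<K}\bigl(x<t_i\wedge R(x,t_i)\wedge e(y)<i\bigr).$$
The right-hand side has the form (2). ∎

The modalities $\langle O\rangle$ and $\langle\bar D\rangle$ move both endpoints. They can nevertheless be combined with $\langle\bar B\rangle$, because they impose only a lower bound on the right endpoint of a witness. Each of $\langle\bar L\rangle$, $\langle\bar O\rangle$, $\langle D\rangle$ and $\langle E\rangle$, used in Section 3, imposes an upper bound.

**Lemma 7.** *Let $R$ be weakly tame. Then, piecewise, $\langle O\rangle R$ and $\langle\bar D\rangle R$ are tame and have near witnesses.*

*Proof.* Keep the notation of the previous proof. Split $R$ into the local predicates
$$R_0(u,v)=R(u,v)\wedge\neg\mathrm{high}(u),\qquad R_1(u,v)=R(u,v)\wedge\mathrm{high}(u).$$
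Diamonds distribute over disjunction, so we treat the two separately. Let $\tau(u)=\min\{e(v):R_1(u,v)\}$, with $\min\emptyset=\infty$. The next statement is immediate if $e(u)<4r$, and follows from (b) otherwise.

> **(c)** $r$-surely, every $R_0$-interval starting at $u$ has length at most $2r$, and $\mathrm{high}(u)$ implies $\tau(u)<2r$.

*The predicate $R_0$.* Fix $y$, and apply (c) to each $u<y$ at scale $\lfloor\max(r,d(u,y))/2\rfloor$. It follows that, $r$-surely, every $R_0$-interval $[u,v]$ with $u<y<v$ has both endpoints within distance $r$ of $y$. So the existence of such an interval is a local predicate $Q(y)$, and both diamonds have near witnesses. If $d(x,y)>r$, then $r$-surely $\langle O\rangle R_0(x,y)$ equals $Q(y)$ and $\langle\bar D\rangle R_0(x,y)$ is false. Both are therefore tame.

*The predicate $R_1$.* Let $S(u,y)$ say that $u<y$ and $\tau(u)<e(y)$. On intervals, this is $\mathrm{high}(u)\wedge\langle\bar B\rangle R(u,y)$, which is local. We have
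$$\langle O\rangle R_1(x,y)\iff\exists u>x\ S(u,y),\qquad \langle\bar D\rangle R_1(x,y)\iff\exists u<x\ S(u,y).$$

We claim that, piecewise, there are constants $j\in\mathbb N\cup\{\infty\}$ and $K'$ such that:

1. almost surely, $\tau(u)\ge j$ in every $M_n$ whenever $|u|>K'$;
2. if $j<\infty$, the predicate "$\tau=j$" is frequent;
3. if $j<\infty$, then almost surely, for every $n>2K'$, one of the first $K'$ points of $M_n$ has $\tau=j$.

Apply Lemma 4 to $\mathrm{high}$. Where it is rare, take $j=\infty$. Consider a piece where it is frequent. Each predicate "$\tau=j$" with $j\in\mathbb N$ is local. Apply Lemma 4 to "$\tau=0$"; where that is rare, apply it to "$\tau=1$"; and so on, stopping at the first frequent predicate. This yields countably many pieces that satisfy conditions 1 and 2.

Let $Z$ be the part that they leave uncovered. Almost surely on $Z$, each finite value of $\tau$ occurs only at bounded ranks. Take a block of $\ell$ points in the middle of $M_n$. By (c) and the frequency of $\mathrm{high}$, it $\ell$-surely contains a point with $\tau<2\ell$. Almost surely on $Z$, this fails for all large $n$. Fatou's lemma bounds $\Pr(Z)$ by a negligible function of $\ell$, so $\Pr(Z)=0$.

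For condition 3, Lemma 3 shows that "$\tau=j$" has an eventual value at each fixed point. By condition 2 and Fatou's lemma, the probability that this value is false at all of the first $\ell$ points is negligible in $\ell$. So, almost surely, some point of the left copy of $\mathbb N$ has $\tau=j$ for all $n$ beyond some threshold. Split according to the point and the threshold, and enlarge $K'$. This proves the claim.

By conditions 1 and 3, almost surely
$$\langle\bar D\rangle R_1(x,y)\iff\bigvee_{|u|\le K'}\bigl(u<x\wedge S(u,y)\bigr).$$
If $d(x,y)>r$, apply condition 2 to the $r$ points preceding $y$. Together with condition 1, this gives, $r$-surely,
$$\langle O\rangle R_1(x,y)\iff j<e(y)\ \vee\bigvee_{|u|\le K'}\bigl(u>x\wedge S(u,y)\bigr).$$
Both right-hand sides have the form (2).

The same argument shows that, $r$-surely, the left endpoint of a witness can be chosen in $W_r(x,y)$. (For $\langle O\rangle$ with $d(x,y)\le r$ this is trivial.) By (c), applied to the points of that window, the right endpoint can then be chosen among the last $2r$ points. This gives near witnesses, and hence locality. ∎

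*Proof of Theorem 2.* By symmetry, we may assume that $\varphi$ is in $\mathcal F_1$ or $\mathcal F_2$. Eliminate $L$, $\bar L$ and $D$ by (1). By induction, Lemmas 6 and 7 and their mirror images show that every formula of $\mathcal F_1$ is piecewise tame. Lemmas 6 and 7 alone show that every formula of $\mathcal F_2$ is piecewise weakly tame.

In each $M_n$, and in $M_\infty$, the formula $\varphi$ is satisfied iff
$$\varphi'=\varphi\vee\langle\bar B\rangle\varphi\vee\langle A\rangle\varphi\vee\langle A\rangle\langle A\rangle\varphi$$
holds at the interval formed by the first two points. Piecewise, all subformulas of $\varphi'$ are local and all its diamonds have near witnesses. Fix such a piece.

We show by induction on subformulas that, almost surely, their eventual value in $M_n$ at each fixed interval equals their value in $M_\infty$. The eventual value exists by Lemma 3. Letters and Boolean connectives are immediate. If $\langle X\rangle\psi$ holds at $[x,y]$ in $M_\infty$, its witness is a witness in all large $M_n$.

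Suppose instead that $\langle X\rangle\psi$ fails at $[x,y]$ in $M_\infty$ but holds there in all large $M_n$. Fix $r$. For large $n$, the window $W_r(x,y)$ consists of a fixed finite set of points and, by the induction hypothesis, contains no witness. By Fatou's lemma and near witnesses, this case has probability at most $\nu(r)$. Since $r$ is arbitrary, it has probability $0$.

This proves the first assertion. The second follows by dominated convergence. ∎

## 5 Convergence by Monotonicity

The remaining fragments converge for a simpler reason.

**Lemma 8.** *If $\varphi$ belongs to $\mathcal F_3$, $\mathcal F_3^*$ or $\mathcal F_4$, then $\mu_n(\varphi)\le\mu_{n+1}(\varphi)$.*

*Proof.* Number the points of $M_{n+1}$ as $1,\dots,n+1$. No modality of $\mathcal F_3$ decreases the left endpoint. So the intervals on $\{2,\dots,n+1\}$ form a generated submodel, which is distributed as $M_n$. If $\varphi$ is satisfied in it, then $\varphi$ is satisfied in $M_{n+1}$. The case of $\mathcal F_3^*$ is symmetric.

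The modalities of $\mathcal F_4$ increase length, so the intervals of length at least $2$ form a generated submodel. The map $[x,y]\mapsto[x,y-1]$ is a bijection from them to the intervals on $\{1,\dots,n\}$. It preserves the three relations in both directions, and we conclude as before. ∎

Lemmas 1, 2 and 8, together with Theorem 2, prove Theorem 1.

## 6 Zero-One Laws

Most convergent fragments can locate an end of the model and read a label there. This leaves few zero-one laws.

**Theorem 3.** *A fragment obeys the zero-one law if and only if it is contained in $\mathsf{BDE}$, $\mathsf{\bar B}$ or $\mathsf{\bar E}$. For formulas of these fragments, $\lim_n\mu_n(\varphi)=1$ iff $\varphi$ has a finite model.*

*Proof.* A formula with no finite model has $\mu_n=0$. Suppose that $\varphi$ has one.

If $\varphi\in\mathsf{BDE}$, its truth at an interval depends only on the labels within that interval. So some labelling of $k$ consecutive points forces it, and $M_n$ has $\lfloor n/k\rfloor$ independent chances to contain that labelling. If $\varphi\in\mathsf{\bar B}$, its truth at $[x,y]$ depends only on the word $\lambda(x,y)\cdots\lambda(x,n)$. So some word of length $k$ forces it, and the points $x\le n-k$ give independent chances. In both cases $\mu_n(\varphi)\to1$. The case of $\mathsf{\bar E}$ is symmetric.

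Conversely, let $\rho=p\wedge q$ and $n\ge4$, and consider $\langle X\rangle\top\wedge[X]\rho$.

- For $X=L$, it is satisfied iff $\rho$ holds at $[n-1,n]$.
- For $X=\bar D$, it is satisfied iff $\rho$ holds at $[1,n]$.
- For $X=A$, it is satisfied if $\rho$ holds at $[n-1,n]$. It is satisfied only if, for some $y<n$, $\rho$ holds at $[y,v]$ for all $v>y$.
- For $X=O$, it is satisfied if $\rho$ holds at $[n-2,n]$. It is satisfied only if, for some $y<n$, $\rho$ holds at $[y-1,v]$ for all $v>y$.

In each case $1/4\le\mu_n\le\sum_{k\ge1}4^{-k}=1/3$. Taking mirror images as well, a fragment with a zero-one law is contained in $\mathsf{B\bar BDE\bar E}$.

Suppose that it contains $\bar B$ and another modality $X$. Then $[\bar B]\bot\wedge[X]\bot$ holds at exactly two intervals if $X=D$, and at exactly one otherwise. Its conjunction with $p$ has $\mu_n=3/4$ or $\mu_n=1/2$, a contradiction. The case of $\bar E$ is symmetric. ∎

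Satisfiability of $\mathsf{BE}$ over strongly discrete orders coincides with finite satisfiability, and it is undecidable (see [3]). So no algorithm can compute the limits of Theorem 2 from the formula, even to within $1/3$.
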